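# A Short Proof of the Anjos–Neto Spectral Bounds for Max k-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anjos and Neto bounded the maximum weight of a $k$-cut in terms of the eigenvalues and eigenvectors of $W+Q$, where $W$ is the weighted adjacency matrix and $Q$ is any symmetric matrix with nonpositive off-diagonal entries. We derive their whole family of bounds from one expansion of a square, for arbitrary real edge weights and every value $r\neq 1$ of their parameter. The original statement has a misprinted factor 2 in front of the trace of $Q$, and we prove the corrected inequality. It implies the printed one when this trace is nonnegative. When the trace is negative, the printed one can fail.

*Keywords:* Max $k$-cut, Spectral bounds, Quadratic forms

## 1. Introduction

Problems in circuit layout and statistical physics call for splitting the nodes of a graph so that the edges between different groups carry as much weight as possible [4]. When $k$ groups are allowed, this is the *maximum $k$-cut problem*, or Max $k$-Cut. Anjos and Neto [3, Theorem 3.1] gave a family of upper bounds on its optimal value that uses the entire spectrum of a perturbed adjacency matrix.

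This note gives a shorter proof of their theorem, with one misprinted coefficient corrected. We keep their test vectors, but merge the weights, the perturbation and the smallest eigenvalue into a single quadratic form. The incidence vectors of the subsets of a partition add up to the all-ones vector, and this relation replaces the case-by-case counting of the original proof. The only outside result used is the spectral theorem for real symmetric matrices.

Section 2 reviews the earlier bounds and their proofs. Section 3 contains the theorem, its proof and the conditions for equality. The misprint is treated in Section 4, and Section 5 concludes.

We use the following notation. Write $[n]=\{1,\dots,n\}$. Let $G=(V,E)$ be a simple undirected graph with $V=[n]$ and edge weights $w\in\mathbb R^E$ of arbitrary signs. Its weighted adjacency matrix $W$ has $W_{uv}=w_{uv}$ for $uv\in E$ and zeros elsewhere. For $S\subseteq V$, let $w[S]$ be the total weight of the edges inside $S$. Given a positive integer $k$, a partition $(V_1,\dots,V_k)$ of $V$, with empty subsets allowed, defines a $k$-cut of weight $w[V]-\sum_{i\in[k]}w[V_i]$. The largest such weight is $mc_k(G,W)$. We write $\vec 1_n$ for the all-ones vector, $I_n$ for the identity matrix, $\operatorname{tr}$ for the trace, and $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ for the Euclidean inner product and distance. The smallest eigenvalue of a symmetric matrix $M$ is $\lambda_1(M)$.

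## 2. Related work

Mohar and Poljak [9] bounded $mc_2(G,W)$ using the largest Laplacian eigenvalue, and van Dam and Sotirov [11] extended their bound to every $k$. Nikiforov [10] gave a bound using the smallest adjacency eigenvalue. All three are cases of the following inequality, stated for general symmetric matrices by Alencar, de Lima and Nikiforov.

**Theorem 2.1.** [1, Theorem 3.1] *For $k\ge2$ and every diagonal matrix $Q$,*

$$mc_k(G,W)\le\frac{k-1}{2k}\bigl(2w[V]+\operatorname{tr}Q-n\lambda_1(W+Q)\bigr).$$

The proofs in [10, 1] attach to each subset $V_i$ a test vector equal to $1-k$ on $V_i$ and to $1$ elsewhere. They split its quadratic form into four classes of terms and sum each class over $i$.

For $k=2$, Ben-Ameur and Neto [5] brought in the rest of the spectrum, through the distances from $\{-1,1\}^n$ to subspaces spanned by eigenvectors. Anjos and Neto [3] combined the two ideas, replaced $1-k$ by a parameter $r$, and allowed off-diagonal perturbations. They showed that the best of the resulting bounds is at least as good as the semidefinite bound of Frieze and Jerrum [8].

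The proof in [3] is the only one of the general theorem that we know of. It has three separate computations:

- the four-class count for $W$;
- a second count for $Q$, which distinguishes three kinds of entries and compares their coefficients;
- a spectral estimate, which computes the norm of each test vector and then eliminates its coordinates in the eigenbasis by $n-1$ successive substitutions.

In the proof below, one expansion of a square replaces both counts, one exchange of summations replaces the elimination, and the norms of the test vectors are not needed.

The ingredients have precedents. The test vectors come from [10, 3], and estimate (3) below is that of [5, 3], derived here by the classical device of summation by parts. Shifting a matrix so that a cut becomes a sum of squared lengths underlies the vector partitioning of Alpert, Kahng and Yao [2]. For $r=1-k$, our expansion is the usual variance identity, which appears in connection with Max $k$-Cut in [7] and [6, Section 4]. What we add is the observation that the same expansion, taken about an arbitrary multiple of $\vec1_n$ and applied to the shifted, perturbed matrix, gives the full theorem of [3].

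## 3. A short proof of the spectral bounds

Let $Q$ be a real symmetric matrix of order $n$. Let $\widehat\lambda_1\le\dots\le\widehat\lambda_n$ be the eigenvalues of $W+Q$, and fix any corresponding orthonormal eigenvectors $\widehat\nu_1,\dots,\widehat\nu_n$. Let $U_l$ be the span of $\widehat\nu_1,\dots,\widehat\nu_l$, and set

$$\widehat d_{l,r}=\min\bigl\{\operatorname{dist}(y,U_l): y\in\{r,1\}^n\bigr\}.$$

The next statement is Theorem 3.1 of [3], with the coefficient of $\operatorname{tr}Q$ corrected (see Section 4).

**Theorem 3.1.** *Let $r\in\mathbb R\setminus\{1\}$, and let $Q$ be symmetric with $Q_{uv}\le0$ for all $u\ne v$. Then*

$$mc_k(G,W)\le\frac{A_r-B_r}{2(r-1)^2},\tag{1}$$

*where*

$$\begin{aligned}
A_r&=(r^2+k-1)\bigl(2w[V]+\operatorname{tr}Q-n\widehat\lambda_1\bigr)+2(2r+k-2)\sum_{u<v}Q_{uv},\\
B_r&=k\sum_{l\in[n-1]}\bigl(\widehat\lambda_{l+1}-\widehat\lambda_l\bigr)\,\widehat d_{l,r}^{\;2}.
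\end{aligned}\tag{2}$$

*Proof.* Put $P=W+Q-\widehat\lambda_1I_n$ and $q(y)=\langle y,Py\rangle$. Writing $\widehat\lambda_j-\widehat\lambda_1$ as a sum of consecutive gaps gives

$$q(y)=\sum_{j\in[n]}(\widehat\lambda_j-\widehat\lambda_1)\langle y,\widehat\nu_j\rangle^2=\sum_{l\in[n-1]}(\widehat\lambda_{l+1}-\widehat\lambda_l)\sum_{j>l}\langle y,\widehat\nu_j\rangle^2 .$$

The inner sum is $\operatorname{dist}(y,U_l)^2$, so

$$q(y)\ge B_r/k\qquad\text{for all }y\in\{r,1\}^n.\tag{3}$$

Consider a $k$-cut of weight $z$, whose subsets $V_1,\dots,V_k$ have incidence vectors $x^1,\dots,x^k\in\{0,1\}^n$. Let $c=2w[V]+\operatorname{tr}P=2w[V]+\operatorname{tr}Q-n\widehat\lambda_1$. Off the diagonal, $P_{uv}=W_{uv}+Q_{uv}\le W_{uv}$. Adding up all the entries of $P$, and then only those in the blocks $V_i\times V_i$, we get

$$q(\vec1_n)=c+2\sum_{u<v}Q_{uv},\qquad\sum_{i\in[k]}q(x^i)\le\operatorname{tr}P+2\sum_{i\in[k]}w[V_i]=c-2z.\tag{4}$$

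Now apply (3) to the vectors $\vec1_n+(r-1)x^i\in\{r,1\}^n$, expand the square using $\sum_ix^i=\vec1_n$, and insert (4):

$$\begin{aligned}
B_r&\le\sum_{i\in[k]}q\bigl(\vec1_n+(r-1)x^i\bigr)\\
&=\bigl(k+2(r-1)\bigr)\,q(\vec1_n)+(r-1)^2\sum_{i\in[k]}q(x^i)\\
&\le(2r+k-2)\Bigl(c+2\sum_{u<v}Q_{uv}\Bigr)+(r-1)^2(c-2z)\\
&=A_r-2(r-1)^2z.
\end{aligned}\tag{5}$$

Taking $z=mc_k(G,W)$ gives (1). □

**Remark.** The coefficient $2r+k-2$ may be negative. This is harmless, because it multiplies $q(\vec1_n)$, which (4) evaluates exactly. The other coefficient in $A_r$ is the sum of the two coefficients of the expansion: $r^2+k-1=(2r+k-2)+(r-1)^2$.

Taking $Q$ diagonal and $r=1-k$, and discarding $B_r\ge0$, recovers Theorem 2.1. Taking $Q=0$ gives Corollary 3.2 of [3]. Since (5) contains only two inequalities, it also shows when the bound is attained.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, equality holds in (1) if and only if some partition $(V_1,\dots,V_k)$, with incidence vectors $x^1,\dots,x^k$, satisfies both of the following conditions.*

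*(i) $\operatorname{dist}\bigl(\vec1_n+(r-1)x^i,U_l\bigr)=\widehat d_{l,r}$ for all $i\in[k]$ and all $l\in[n-1]$ with $\widehat\lambda_l<\widehat\lambda_{l+1}$.*

*(ii) $Q_{uv}=0$ whenever $u$ and $v$ are distinct nodes of the same subset.*

*Proof.* Equality holds in (1) exactly when some partition makes both inequalities in (5) tight. By the derivation of (3), the first is tight if and only if (i) holds. The slack in the second is $-2(r-1)^2\sum Q_{uv}$, summed over the pairs $u<v$ lying in a common subset. It vanishes if and only if (ii) holds. □

## 4. On the coefficient of the trace

In the authors' manuscript of [3], whose numbering we follow, formula (9) has $2\sum_iQ_{ii}$ where (2) has $\operatorname{tr}Q$. This is a misprint. Relations (11), (13) and (14) in the proof given there combine to yield the coefficient 1, and the applications in Section 4 of [3] use the coefficient 1. We now show that no other constant is possible.

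For $\gamma\in\mathbb R$, let $(1_\gamma)$ denote inequality (1) with $\operatorname{tr}Q$ replaced by $\gamma\operatorname{tr}Q$ in $A_r$. The printed statement is thus $(1_2)$.

**Proposition 4.1.** *Fix a weighted graph, a positive integer $k$ and a real number $r\ne1$. Let $Q$ range over the symmetric matrices with nonpositive off-diagonal entries.*

*(i) If $\operatorname{tr}Q\ge0$, then $(1_2)$ holds, and (1) is at least as strong.*

*(ii) If $k\ge2$, then $(1_\gamma)$ holds for all $Q$ if and only if $\gamma=1$.*

*Proof.* Passing from (1) to $(1_\gamma)$ adds $(\gamma-1)(r^2+k-1)\operatorname{tr}Q$ to $A_r$. Together with Theorem 3.1, this proves (i) and the "if" part of (ii).

For the converse, take $Q=sI_n$ with a fixed eigenbasis of $W$. Neither $A_r$ nor $B_r$ depends on $s$. If $\gamma\ne1$ and $k\ge2$, the added term $(\gamma-1)(r^2+k-1)ns$ takes arbitrarily large negative values as $s$ varies. Hence $(1_\gamma)$ fails for some $s$. □

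For example, let $G$ be a single edge of weight 1, and take $k=2$, $r=-1$ and $Q=-I_2$. Then $\widehat\lambda_1=-2$ and $\widehat\nu_1$ is proportional to $(1,-1)$, so $B_r=0$. The printed formula gives the bound $1/2$, although $mc_2(G,W)=1$. Inequality (1) gives exactly 1.

## 5. Conclusion

The corrected Anjos–Neto bounds follow from a lower estimate for one positive semidefinite form on $\{r,1\}^n$ and the expansion of that form around the all-ones vector. The argument treats all real weights, all $r\ne1$ and all symmetric perturbations with nonpositive off-diagonal entries at once, and it identifies the cases of equality. It does not affect the cost of evaluating the distances $\widehat d_{l,r}$, which is NP-hard in general [5, 3] and remains the obstacle to using the full bounds on large graphs.
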